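\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbf G}
\newcommand{\HH}{\mathbf H}
\newcommand{\g}{\mathfrak g}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SE}{\mathrm{SE}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mrp}{mrp}
\DeclareMathOperator{\vrp}{vrp}

\title{\bf Almost Global Output Regulation on Matrix Lie Groups by Error Feedback, without Observability or Compactness Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{We study output regulation for a left invariant kinematic system on a connected matrix Lie group. The reference comes from a right invariant exosystem whose velocity solves a known linear differential equation, and the measurements are given by a linear action of the relative configuration. De Marco, Marconi, Hamel and Mahony solved this problem locally, assuming that the plant state is measured, that the measurements determine the relative configuration locally, and that the reference stays in a compact set. We remove all three requirements. A smooth time-invariant error feedback regulator makes the error converge at any prescribed exponential rate from almost every initial state. If the velocity model is neutrally stable and the stabilizer of the measurements has compact identity component, the input and the regulator state are bounded whenever some bounded input achieves regulation. The key estimate follows from Hilbert's basis theorem and takes the place of persistent excitation.}
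\end{abstract}

\section{Introduction}
Output regulation asks for asymptotic tracking of every signal produced by an autonomous exosystem, ideally from the tracking error alone. Its solution by internal models goes back to \cite{FW} for linear systems and to \cite{IB} for nonlinear ones. Very general nonlinear designs are available when the exosystem evolves in a compact set \cite{MPI}.

For systems on Lie groups, integral action was introduced in \cite{MHM,ZSL}. Regulators for rigid bodies were given in \cite{SEA,SE3}, and a local design for commutative groups in \cite{MN}. Almost global tracking on homogeneous spaces is possible when the reference and its derivatives are known \cite{WK}. On the estimation side, the observers of \cite{Chang,SC,LS} converge globally by working in an ambient vector space, under rank conditions on the measurements and boundedness conditions on the motion.

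The closest result, and to our knowledge the most general one for our problem, is Theorem~1 of de Marco, Marconi, Hamel and Mahony \cite{Source}; see also the journal version \cite{Journal}. It gives local asymptotic stability on any matrix Lie group under three requirements. The absolute state of the plant is measured, the relative measurements determine the relative configuration locally, and the reference is confined to a compact set. These exclude, respectively, a vehicle without absolute localization, a sensor that sees a single direction, and a target moving along a straight line.

For linear actions, which are the setting of \cite{Source}, we prove that none of the three requirements is needed. Moreover, convergence is almost global and has a prescribed exponential rate, and the linear velocity model may be unstable. For neutrally stable velocity models and stabilizers with compact identity component, the regulator state and the input are bounded exactly when regulation by a bounded input is possible. A change of regulator is necessary: we show that the one in \cite{Source} loses its convergence property for a planar target moving along a line.

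Several ingredients are borrowed. The internal model is transported with a moving frame, as is the integral state in \cite{ZSL}. It is updated by the Kalman-like observer of \cite{HL}. The proportional action is the gradient of a function with one local minimum, as in \cite{Kod}. Deriving inequalities for functions from ascending chains of polynomial ideals is a classical device \cite{FY,NY}, used in observability theory in \cite{JG}. The main new step is the estimate \eqref{key} below. It shows that the observer always collects enough information about the part of the reference velocity that affects the error, even if the rest is unobservable and the reference escapes to infinity.

Section~\ref{s2} fixes the notation and the problem. Section~\ref{s3} states and proves the main theorem. Section~\ref{s4} treats compact groups, $\SO(3)$ and $\SE(3)$. Section~\ref{s5} analyses the planar example, and Section~\ref{s6} concludes.

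\section{Notation and Problem Formulation}\label{s2}
\subsection{Notation and basic facts}
Let $\G$ be a closed connected subgroup of $\mathrm{GL}(n,\R)$ with Lie algebra $\g$, and write $\Ad_XU=XUX^{-1}$. We use the trace inner product, its norm $|\cdot|$, and the operator norm $\|\cdot\|$. The orthogonal projection onto $\g$ is $\mathbb P$, and $\mrp$ is a linear parametrization of $\g$ with inverse $\vrp$. The operators $\Ad_X$ and $[U,\cdot]$ act on $\g^p$ componentwise. If $\dot g=\xi g$ or $\dot g=g\xi$ with $g(0)=I$, then $\|g(t)^{\pm1}\|\le\exp\int_0^t|\xi|$, and $g$ converges in $\G$ when $\xi$ is integrable.

Fix $\mathring Y=[\mathring y_1\cdots\mathring y_\nu]\in\R^{n\times\nu}$. Let $\HH$ be its stabilizer and $\HH^0$ the identity component of $\HH$. The orbit $\M=\G\mathring Y$ carries the manifold structure of $\G/\HH$. We exclude the trivial case in which $\M$ is a point.

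For $Y\in\M$, the map $L_Y:\g\to\R^{n\times\nu}$, $U\mapsto UY$, has range $T_Y\M$. Its rank is constant, so the pseudoinverse $L_Y^+$ and the weight
\[
\rho(Y)=|L_Y^+|>0
\]
are smooth on $\M$. For $q\in T_{gY}\M$, the element $U=\Ad_gL_Y^+(g^{-1}q)$ solves $UgY=q$. Hence
\begin{equation}\label{rho}
\rho(gY)\le\sqrt{\dim\g}\,\|g\|\,\|g^{-1}\|^2\rho(Y).
\end{equation}
We give $\M$ the Riemannian norm $|L_Y^+q|$. A curve of length $s$ starting at $Y$ has the form $g(t)Y$ with $\|g^{\pm1}\|\le e^s$, so closed balls are compact. For a function $\phi$ on $\M$, define $\nabla\phi(Y)\in\g$ by $\langle\nabla\phi(Y),U\rangle=d\phi_Y(UY)$. The Riemannian gradient is then $\nabla\phi(Y)Y$.

\subsection{Problem formulation}
As in \cite{Source}, the plant and the exosystem are
\begin{equation}\label{plant}
\dot X=XU,\qquad \dot X_d=U_dX_d,\qquad U_d=\mrp(Cw),\qquad \dot w=Sw,
\end{equation}
with $X,X_d\in\G$ and input $U\in\g$. The measurements and the errors are
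\[
Y=[y_1\cdots y_\nu]=E\mathring Y,\qquad E=X^{-1}X_d,\qquad e=[e_1\cdots e_\nu]=Y^r-Y,
\]
where $Y^r=X_r\mathring Y$ for a given $X_r\in\G$. Let $\dist(Y)$ be the distance in $\M$ from $Y$ to $Y^r$. On bounded subsets of $\M$, $|e|$ is at most a constant times $\dist(Y)$. The goal is $\dist(Y(t))\to0$.

The regulator measures only $Y$. Of the exosystem it knows only a monic polynomial $\pi$, of degree $p\ge1$, with $\pi(S)=0$. Thus $(U_d,\dot U_d,\dots,U_d^{(p-1)})$ solves $\dot u=\Lambda u$, where $\Lambda$ is the companion matrix of $\pi$ acting on $\g^p$. Note that $\Lambda$ commutes with $\Ad_X$. Put
\[
\sigma_0=\max\big(0,\max\{\operatorname{Re}s:\pi(s)=0\}\big).
\]
We call $\pi$ \emph{neutral} if its roots are simple and lie on the imaginary axis. In \cite{Source} the matrix $S$ is skew-symmetric, so its minimal polynomial is neutral.

Besides a measurement of $X$, the theorem of \cite{Source} needs the two conditions below. They are not standing assumptions here.

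\begin{assum}\label{A1}
With $\ell(Y)=\frac12|Y^r-Y|^2$, the function $g\mapsto\ell(gY^r)$ is locally positive definite at $g=I$. Equivalently, $\HH$ is discrete.
\end{assum}
\begin{assum}\label{A2}
The exosystem evolves in a compact invariant set.
\end{assum}

\section{A General Output Regulation Result}\label{s3}
The regulator has two parts. The first makes a virtual frame move with the target. The second aligns the plant with the target by means of a law of the following kind.

\begin{defn}\label{def}
A smooth map $\alpha:\M\to\g$ with $\bar\alpha=\sup|\alpha|<\infty$ is a \emph{$\lambda$-aligning law} if:
\begin{enumerate}
\item[(a)] for each continuous, exponentially decaying $b:[0,\infty)\to\g$, all solutions of
\begin{equation}\label{align}
\dot Y=(b(t)-\alpha(Y))Y
\end{equation}
satisfy $\int_0^\infty|\alpha(Y)|\,dt<\infty$;
\item[(b)] $\alpha(Y^r)=0$, and the linearization of $\dot Y=-\alpha(Y)Y$ at $Y^r$ has its spectrum in $\operatorname{Re}s<-\lambda$;
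\item[(c)] at every other zero of $\alpha$, the linearization has an eigenvalue with positive real part.
\end{enumerate}
\end{defn}

Let $\mathcal X=\R^{n\times\nu}\times\g^p$ and $\Pi(z,v)=z$. The regulator state consists of $F\in\G$, $\hat x=(\hat\zeta,\delta)\in\mathcal X$, and a symmetric positive definite operator $N$ on $\mathcal X$. With $\zeta=FY$, its equations are
\begin{subequations}\label{reg}
\begin{align}
U&=\Ad_{F^{-1}}\delta_1+\alpha(Y),\qquad \dot F=F\alpha(Y),\\
\dot{\hat x}&=A\hat x+\rho(\zeta)^2N^{-1}\Pi^\top(\zeta-\hat\zeta),\\
\dot N&=-2\mu N-A^\top N-NA+\rho(\zeta)^2\Pi^\top\Pi,
\end{align}
\end{subequations}
where
\[
A(z,v)=\big(v_1\zeta-\delta_1z,\ \Lambda v-[\delta_1,v]\big),\qquad \mu=k_I+3\sqrt{1+|\delta_1|^2}.
\]
For the analysis, define
\[
\hat X=XF^{-1},\quad \eta=\Ad_{\hat X^{-1}}(U_d,\dots,U_d^{(p-1)}),\quad x=(\zeta,\eta),\quad \tilde x=x-\hat x.
\]
We refer to $(E,F,\eta,\hat x,N)(0)$ as the \emph{initial data}.

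\begin{thm}\label{main}
Let $\G$, $\mathring Y$, $X_r$, $\pi$ and $\lambda>0$ be arbitrary. Then a $\lambda$-aligning law exists. Take any such law and
\[
k_I>\lambda+2\bar\alpha+\tfrac32d\,\sigma_0,
\]
where the integer $d$, given by Lemma~\ref{noether}, depends only on $\pi$ and $\G$. The closed loop \eqref{plant}, \eqref{reg} has the following properties.
\begin{enumerate}
\item[(i)] Every solution exists for all $t\ge0$.
\item[(ii)] The set $\mathcal S=\{Y=Y^r,\ \tilde x=0\}$ is invariant. For each compact set of initial data there are $c,\epsilon_0>0$ such that, for data in that set,
\[
\epsilon:=\dist(Y(0))+|\tilde x(0)|\le\epsilon_0\quad\Longrightarrow\quad\dist(Y(t))\le c\,\epsilon\,e^{-\lambda t}.
\]
\item[(iii)] For every reference and every $\hat x(0)$ and $N(0)$, one has
\[
\dist(Y(t))+|e(t)|=O(e^{-\lambda t})
\]
for all $(X(0),F(0))$ outside a closed Haar-null subset of $\G\times\G$. If $\M$ is diffeomorphic to a Euclidean space, $\alpha$ can be chosen so that this subset is empty.
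\item[(iv)] Suppose that $\pi$ is neutral and $\HH^0$ is compact. For a given reference, the following are equivalent:
\begin{enumerate}
\item[(1)] some bounded input, from some initial state, achieves $\dist(Y)\to0$;
\item[(2)] the body velocity $V_d=X_d^{-1}\dot X_d$ is bounded;
\item[(3)] $U$, $F^{\pm1}$, $\hat x$ and $N$ are bounded along every closed-loop solution.
\end{enumerate}
If these hold and $\HH$ is discrete, then $N^{-1}$ is also bounded and
\[
|\tilde x(t)|\le c\,|\tilde x(0)|\,e^{-k_It}.
\]
Here $c$ is uniform over compact sets of initial data and bounded values of $\sup|V_d|$.
\end{enumerate}
\end{thm}

Under the hypotheses of \cite{Source}, $V_d$ is bounded and $E\mapsto E\mathring Y$ is a local diffeomorphism. Items (ii) and (iv) then give local stability with $E\to X_r$ and $\delta-\eta\to0$. This is the conclusion of \cite[Theorem~1]{Source}, now exponential and obtained without measuring $X$.

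\begin{rem}
The exceptional set in (iii) reflects the usual topological obstruction \cite{BB}. Fix a reference at rest and the initial state of any smooth error feedback regulator. The closed loop defines a homotopy of $\M$. Convergence from every $Y(0)$, uniformly on compact sets, would therefore force $\M$ to be contractible. Corollary~\ref{random} shows that random initialization of the regulator nevertheless handles every plant state.
\end{rem}

The proof uses two lemmas. Throughout, $c$ denotes a positive constant whose value may change.

\begin{lem}\label{noether}
There are an integer $d\ge1$ and constants $c_0\in(0,1]$, $c_1>0$, depending only on $\pi$ and $\G$, with the following property. Let $\dot u=\Lambda u$ and $\dot v=\Lambda v$ in $\g^p$. Let the matrix functions $Z$ and $f$ satisfy
\[
\dot Z=u_1Z,\qquad \dot f=Kv_1Z,
\]
where $K$ is any constant matrix. If $\I$ is an interval of length $h$ with $h\sup_\I(1+|u|)^d\le c_0$, then
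\[
\sup_\I\big(h|f|^2+h^3|\dot f|^2\big)\le c_1\int_\I|f|^2 .
\]
\end{lem}

\begin{proof}
For a column $z$ of $Z$, the tensor $y=v\otimes z$ satisfies $\dot y=\mathcal A(u)y$, with $\mathcal A$ affine in $u$. Thus $y^{(k)}=\mathcal A_k(u)y$ for the polynomial matrices
\[
\mathcal A_0=I,\qquad \mathcal A_{k+1}=\mathcal A_k\mathcal A+D\mathcal A_k(u)[\Lambda u].
\]
By Hilbert's basis theorem, the ascending chain of $\R[u]$-modules generated by $\mathcal A_0,\dots,\mathcal A_k$ stabilizes. So $\mathcal A_l=\sum_{k<l}a_k\mathcal A_k$ for some $l\ge1$ and scalar polynomials $a_k$. Let $d\ge1$ bound their degrees. Each entry of $\dot f$ is a constant linear form in one of the tensors $y$. Hence each entry $\varphi$ of $f$ satisfies
\[
\varphi^{(l+1)}=\sum_{k<l}a_k(u)\,\varphi^{(k+1)} .
\]
Rescale $\I$ to unit length. The coefficients become $h^{l-k}a_k(u)$ and are bounded by $cc_0$. If $P$ is the Taylor polynomial of $\varphi$ of degree $l$ at an endpoint, then $\|\varphi-P\|_{C^l}\le cc_0\|\varphi\|_{C^l}$. All norms on polynomials of degree at most $l$ are equivalent, so
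\[
\|\varphi\|_{C^l}\le c\|\varphi\|_{L^2}+cc_0\|\varphi\|_{C^l},
\]
with $c$ independent of $c_0$. Choose $c_0$ small enough to absorb the last term, undo the scaling, and sum over the entries.
\end{proof}

Call $\phi:\M\to[0,\infty)$ an \emph{admissible cost} if it is a proper Morse--Bott function whose only local minimum is $Y^r$, with nondegenerate Hessian there.

\begin{lem}\label{cost}
Admissible costs exist. For each of them there is a smooth $\gamma>0$ on $\M$ such that $\alpha=k_p\gamma\nabla\phi$ is $\lambda$-aligning for all large $k_p$. If $|\nabla\phi|\le c(1+\phi)$, one may take $\gamma=(1+|\nabla\phi|^2)^{-1/2}$.
\end{lem}

\begin{proof}
\emph{Existence.} We use \cite[Theorem~8.1]{Milnor}: if a compact cobordism $W$ with incoming boundary $V$ has $H_0(W,V)=0$, then it carries a Morse function without critical points of index $0$. Exhaust $\M$ by compact connected domains $\mathcal K_j\subset\operatorname{int}\mathcal K_{j+1}$ with smooth boundary, starting from a disc $\mathcal K_0$ centred at $Y^r$. The sequence is finite if $\M$ is compact. Every component of $\mathcal K_{j+1}\setminus\operatorname{int}\mathcal K_j$ meets $\partial\mathcal K_j$, so the theorem applies. Give the resulting function the range $[j+1,j+2]$, take the squared radius on $\mathcal K_0$, and glue along collars.

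\emph{Choice of $\gamma$.} In the general case, choose a continuous nondecreasing $\Gamma\ge1$ with $|\nabla\phi|\le\Gamma(\dist)$. Then choose a smooth $\gamma>0$ with
\[
\gamma|\nabla\phi|\le1/\Gamma(\dist+2).
\]
For either choice of $\gamma$, the law $\alpha$ is bounded. Its zeros are the critical points of $\phi$, where the linearization is $-k_p\gamma\operatorname{Hess}\phi$. This gives (b) for large $k_p$. It also gives (c), because a Morse--Bott critical point that is not a local minimum has a negative Hessian direction.

\emph{Boundedness of solutions.} Along \eqref{align},
\begin{equation}\label{phidot}
\dot\phi=-k_p\gamma|\nabla\phi|^2+\langle\nabla\phi,b\rangle .
\end{equation}
If $|\nabla\phi|\le c(1+\phi)$, Gronwall's lemma bounds $\phi$. In the general case put $R=\dist(Y)+\int_t^\infty|b|$. Once the integral is at most $1$, we have $\dot R\le|\alpha|\le k_p/\Gamma(R+1)$ almost everywhere. Therefore
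\[
|\nabla\phi(Y(t))|\le\Gamma(R)\le\int_0^{R+1}\Gamma\le c+k_pt .
\]
The last term of \eqref{phidot} is then integrable, and $\phi$ is again bounded. In both cases $Y$ stays in a compact set.

\emph{Property (a).} By \eqref{phidot} there is $c'$ such that $\phi+c'\int_t^\infty|b|^2$ has derivative at most $-|\nabla\phi|^2/c$. Let $\phi_\infty$ be its limit, and put
\[
V=\phi-\phi_\infty+c'\int_t^\infty|b|^2\ge0 .
\]
Barbalat's lemma gives $\nabla\phi\to0$, so $Y$ approaches the critical points at level $\phi_\infty$. Near these points the Morse--Bott lemma gives $|\phi-\phi_\infty|\le c|\nabla\phi|^2$. For large $t$, then, $\dot V\le-V/c+c\int_t^\infty|b|^2$. Hence $V$ decays exponentially, and so does $\int_t^\infty|\nabla\phi|^2\le cV$. The Cauchy--Schwarz inequality on unit intervals now proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemma~\ref{cost} provides $\alpha$. Fix $\sigma>\sigma_0$ such that
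\[
\kappa:=k_I-\tfrac32d\sigma>\lambda+2\bar\alpha .
\]
Then $\|e^{\Lambda t}\|\le ce^{\sigma t}$ for $t\ge0$. If $\pi$ is neutral we take $\sigma=0$ instead. In Steps 1--3 the constants are uniform over compact sets of initial data. Write
\[
\varepsilon=|\tilde x(0)|,\quad N_0=N(0),\quad \tau(t)=\int_0^t\mu,\quad \chi(t)=\int_0^t|\delta_1|,\quad |\psi|_N^2=\psi^\top N\psi .
\]

\medskip\noindent\emph{Step 1: a priori bounds and item (i).}
From \eqref{reg} we get $\dot{\hat X}=\hat X\delta_1$. Since $\zeta=\hat X^{-1}X_d\mathring Y$,
\begin{equation}\label{true}
\dot\zeta=(\eta_1-\delta_1)\zeta,\qquad \dot\eta=\Lambda\eta-[\delta_1,\eta].
\end{equation}
That is, $\dot x=Ax$. Along a given closed-loop solution, call any solution $\psi=(z,v)$ of $\dot\psi=A\psi$ a \emph{model solution}. Let $\Psi$ be the fundamental matrix with $\Psi(0)=I$.

Put $B=\hat X(0)^{-1}\hat X$, $u=\Ad_B\eta$ and $Z=B\zeta$. Then $\|B^{\pm1}\|\le e^\chi$, $\dot u=\Lambda u$ and $\dot Z=u_1Z$. Every model solution satisfies
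\begin{equation}\label{frame}
\Ad_{B(t)}v(t)=e^{\Lambda t}v(0),\qquad \tfrac{d}{dt}(Bz)=Bv_1\zeta=(\Ad_Bv_1)Z .
\end{equation}
The equation for $N$ integrates to
\begin{equation}\label{gram}
|\psi(t)|_{N(t)}^2=e^{-2\tau(t)}|\psi(0)|_{N_0}^2+\int_0^te^{2\tau(s)-2\tau(t)}\rho(\zeta(s))^2|z(s)|^2ds .
\end{equation}
In particular $W:=e^{2\tau}\Psi^\top N\Psi\succeq N_0$.

Direct differentiation gives $\frac d{dt}(N\tilde x)=-(2\mu I+A^\top)N\tilde x$. So $\theta:=\Psi^{-1}\tilde x$ satisfies $W\theta=N_0\tilde x(0)$, and
\[
\theta^\top W\theta=\tilde x(0)^\top N_0W^{-1}N_0\tilde x(0)\le|\tilde x(0)|_{N_0}^2 .
\]
Together with \eqref{frame}, this yields
\begin{equation}\label{ls}
|\theta|\le c\varepsilon,\qquad |\tilde x|_N\le c\varepsilon e^{-\tau},\qquad |\Ad_B(\eta-\delta)|\le c\varepsilon e^{\sigma t}.
\end{equation}
Also $|u|\le ce^{\sigma t}$, and therefore $|\Ad_B\delta|\le ce^{\sigma t}$.

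Consider a bounded time interval. Since $\dot B=(\Ad_B\delta_1)B$, the matrices $B^{\pm1}$ are bounded on it, and hence so are $\delta$ and $\eta$. By \eqref{true}, $\zeta$ stays in a compact subset of $\M$. Thus $A$, $\mu$, $\rho(\zeta)$ and $\Psi^{\pm1}$ are bounded. So are $N^{\pm1}$, by \eqref{gram}, and $\tilde x=\Psi\theta$. Finally, $\|F^{\pm1}\|\le ce^{\bar\alpha t}$ and $X=\hat XF$. This proves (i).

\medskip\noindent\emph{Step 2: the virtual frame synchronizes with the target.}
Call $\I=[t-h,t]\subset[0,\infty)$ a \emph{window} if
\[
h\sup_\I\big((1+|u|)^d+\mu+|\eta_1|\big)\le c_0 .
\]
We claim that on every window, every model solution satisfies
\begin{equation}\label{key}
\sup_{s\in\I}\ \rho(\zeta(s))^2\big(h|z(s)|^2+h^3|v_1(s)\zeta(s)|^2\big)\le c\,|\psi(t)|_{N(t)}^2 .
\end{equation}
For $s\in\I$ we have $\tau(t)-\tau(s)\le1$, and $B(t)^{-1}B(s)$ and its inverse have norm at most $\exp(1)$. By \eqref{true} and \eqref{rho}, $\rho(\zeta(s))$ is comparable to $\rho(\zeta(t))$. By \eqref{frame}, Lemma~\ref{noether} applies to $f(s)=B(t)^{-1}B(s)z(s)$, with $K=B(t)^{-1}$ and with $\Ad_Bv$ in place of $v$. It bounds the left side of \eqref{key} by $c\int_\I\rho(\zeta)^2|z|^2$. Now \eqref{gram} proves the claim.

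By Step 1, $|\eta_1(s)|+|\delta_1(s)|\le ce^{\sigma s+2\chi(s)}$. For $t\ge1$ we therefore obtain a window with
\[
h=c^{-1}e^{-d\sigma t-2\chi(t)} .
\]
Apply \eqref{key} to the model solution $s\mapsto\Psi(s)\theta(t)$. At $s=t$ it equals $\tilde x(t)$, and $v_1\zeta=\dot\zeta$ there. Put $\xi=L_\zeta^+\dot\zeta$, so that $\dot\zeta=\xi\zeta$. Using \eqref{ls} and $\tau\ge k_It+3\chi$, we find
\begin{equation}\label{sync}
|\xi(t)|\le\rho(\zeta)|\dot\zeta|\le c\,\varepsilon\,h^{-3/2}e^{-\tau(t)}\le c\,\varepsilon\,e^{-\kappa t}.
\end{equation}
For $t\le1$ the final bound follows from $|\xi|\le|\eta_1-\delta_1|\le c\varepsilon$. Consequently $\zeta(t)=g(t)\zeta(0)$, where $\dot g=\xi g$, $g(0)=I$, and $g$ converges in $\G$. Let $\zeta_\infty\in\M$ be the limit of $\zeta$.

\medskip\noindent\emph{Step 3: item (ii).}
The measurement $Y=F^{-1}\zeta$ solves \eqref{align} with
\[
b=\Ad_{F^{-1}}\xi,\qquad |b(t)|\le c\,\varepsilon\,e^{-(\kappa-2\bar\alpha)t}.
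\]
If $\varepsilon=0$, then $\tilde x\equiv0$ and $b\equiv0$, so $\mathcal S$ is invariant. In general $b$ decays at a rate larger than $\lambda$. Definition~\ref{def}(b) and a quadratic Lyapunov function for the linearization give (ii).

The same local argument can be started at a late time. It shows that $Y\to Y^r$ implies $\dist(Y)=O(e^{-\lambda t})$. Since the bound on $b$ is locally uniform in the initial data, it also shows that convergence to $Y^r$ is an open condition.

\medskip\noindent\emph{Step 4: item (iii).}
By Definition~\ref{def}(a), $F$ converges to some $F^*\in\G$, and $Y$ converges to the zero $Y^*=(F^*)^{-1}\zeta_\infty$ of $\alpha$. If $\M$ is Euclidean, the squared coordinate distance to $Y^r$ is an admissible cost with no other critical point. This proves the last claim of (iii).

In general, use $(\hat X(0),F(0))$ as coordinates on $\G\times\G$. The subsystem $(\zeta,\eta,\hat x,N)$ is autonomous, and its initial value does not involve $F(0)$ once $\hat X(0)$ is fixed. By Fubini's theorem, it suffices to fix the curve $\zeta(\cdot)$ and to show that $Y^*=Y^r$ for almost every solution of
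\[
\dot F=\mathcal F_t(F):=F\alpha(F^{-1}\zeta(t)).
\]
These vector fields converge in $C^1$, on compact sets, to $\mathcal F_\infty(F)=F\alpha(F^{-1}\zeta_\infty)$.

Let $F^*$ be a zero of $\mathcal F_\infty$ with $Y^*\ne Y^r$, and let $J$ be the Jacobian at $F^*$ in a chart. The submersion $F\mapsto F^{-1}\zeta_\infty$ maps $\mathcal F_\infty$ to the vector field $-\alpha(Y)Y$. By Definition~\ref{def}(c), $J$ has an eigenvalue with positive real part. Choose $\beta>0$ smaller than that real part, such that $J-\beta I$ is hyperbolic. Then there are a symmetric matrix $P$ and a vector $a$ with
\[
J^\top P+PJ\succ2\beta P,\qquad a^\top Pa>0 .
\]
The matrix inequality also holds for the Jacobians of $\mathcal F_t$, on a closed coordinate ball $\mathcal O$ around $F^*$ and for all $t\ge T_0$. So the difference $\Delta$ of two solutions in $\mathcal O$ satisfies
\[
\tfrac d{dt}\Delta^\top P\Delta\ge2\beta\,\Delta^\top P\Delta .
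\]
If both solutions stay in $\mathcal O$ from a time $T\ge T_0$ on, then $\Delta(T)$ cannot be a nonzero multiple of $a$. The closed set of values at time $T$ of such solutions thus meets each line parallel to $a$ at most once. It is therefore null, and so is its preimage at time $0$.

The interiors of countably many such balls cover all the zeros $F^*$ with $Y^*\neq Y^r$. Taking the union over these balls and over integers $T$, and using Step 3, proves (iii).

\medskip\noindent\emph{Step 5: item (iv).}
The implication (3)$\Rightarrow$(1) follows from (iii).

Assume (1). Let $\varsigma$ be a section of $\G\to\M$ near $Y^r$. For large $t$, the curve $\varsigma(Y)^{-1}E$ lies in one component of $\HH$, which is compact. Hence $E^{\pm1}$ are bounded. Since $U$ is bounded,
\[
f(s)=X_d(t)^{-1}X_d(s)=E(t)^{-1}X(t)^{-1}X(s)E(s)
\]
is bounded for $|s-t|\le1$, uniformly in $t$. Apply Lemma~\ref{noether} with $Z=X_d$ and $u=v=(U_d,\dots,U_d^{(p-1)})$, which is bounded. It bounds $\dot f(t)=V_d(t)$, and (2) follows.

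Assume (2), and put $D=\hat X^{-1}X_d$. The curve $D(0)^{-1}g^{-1}D$ starts at $I$ and fixes $\mathring Y$, so it lies in $\HH^0$. Thus $D^{\pm1}$ and $\eta_1=\Ad_DV_d$ are bounded. If $\omega\in\g$ satisfies $\omega\zeta=0$, then $\omega$ is conjugate to an element of the Lie algebra of the compact group $\HH^0$, and so is similar to a skew-symmetric matrix. If also $\tr\omega^2=0$, then $\omega=0$. As $\zeta$ stays in a compact set, homogeneity gives
\begin{equation}\label{trace}
|\omega|^2\le c\big(|\omega\zeta(t)|^2+|\tr\omega^2|\big),\qquad\omega\in\g,\ t\ge0 .
\end{equation}
When $\HH$ is discrete, the trace term can be omitted.

Take $\omega=\eta_1-\delta_1$. The first term in \eqref{trace} is bounded by \eqref{sync}. The second is bounded by \eqref{ls}, because the trace is invariant under conjugation. So $\delta_1$ is bounded, and a fixed $h\le1$ gives a window for every $t\ge1$.

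For a model solution, $s\mapsto\Ad_{B(t)^{-1}B(s)}v(s)$ solves the companion system, which is observable from its first component. Hence $|v(t)|\le c\sup_\I|v_1|$. In particular $\eta$ is bounded. With \eqref{key} and \eqref{trace} we also get
\begin{equation}\label{lower}
|\psi(t)|^2\le c\Big(|\psi(t)|_{N(t)}^2+\sup_\I|\tr v_1^2|\Big),\qquad t\ge1 .
\end{equation}
For $\psi(s)=\Psi(s)\theta(t)$, the right side is at most $c\varepsilon^2$, by \eqref{frame} and \eqref{ls}. So $\tilde x$ and $\hat x$ are bounded. Since $F$ and $Y$ converge, $F^{\pm1}$ and $U$ are bounded too.

To bound $N$, integrate \eqref{frame} backwards. For $s\le t$,
\[
|\psi(s)|\le c(1+t-s)\,e^{2\chi(t)-2\chi(s)}|\psi(t)| .
\]
Insert this in \eqref{gram} and use $\tau(t)-\tau(s)\ge k_I(t-s)+3(\chi(t)-\chi(s))$. The result is $N\preceq cI$, which proves (3).

If $\HH$ is discrete, \eqref{lower} holds without the trace term. So $N^{-1}$ is bounded, and \eqref{ls} gives the estimate on $\tilde x$. The constants in this implication depend only on a compact set of initial data and on a bound for $|V_d|$.
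\end{proof}

\begin{cor}\label{random}
Add a state $a\in\g$ with $\dot a=-ka$, where $k>\lambda$. Feed $Y'=\exp(-a)Y$ to the regulator \eqref{reg}, call its output $U'$, and apply $U=\Ad_{\exp a}U'+ka$. Then, for every reference and every $X(0)$, $\hat x(0)$ and $N(0)$, one has $\dist(Y)=O(e^{-\lambda t})$ for almost every $(a(0),F(0))$.
\end{cor}

\begin{proof}
The matrix $X'=X\exp a$ satisfies $\dot X'=X'U'$, and its measurement is $Y'$. The exponential map is analytic and nonsingular at $0$, so preimages of null sets are null. Apply Theorem~\ref{main}(iii) to $X'$, and use $\dist(Y)\le\dist(Y')+|a|$.
\end{proof}

\section{The Special Cases of Compact Groups, $\SO(3)$ and $\SE(3)$}\label{s4}
\subsection{Bounded gain on compact groups}
Without Assumption~\ref{A1}, $N$ may tend to a singular matrix. On compact groups we can say exactly when this happens, and show that the observer gain stays bounded regardless.

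\begin{prop}
Let $\G$ be compact and $\pi$ neutral. Along each closed-loop solution, $U$, $\hat x$ and $N$ are bounded, and:
\begin{enumerate}
\item $N^{-1}$ is bounded if and only if no nonzero $\g$-valued solution $\omega$ of $\pi(d/dt)\omega=0$ satisfies $\omega(t)X_d(t)\mathring Y\equiv0$;
\item in either case, the gain $\rho(\zeta)^2N^{-1}\Pi^\top$ is bounded if $N_0$ is block diagonal with respect to $\R^{n\times\nu}\times\g^p$.
\end{enumerate}
\end{prop}

\begin{proof}
Here $V_d$ and $B^{\pm1}$ are bounded. So Step 5 applies, and windows have a fixed length $h$.

Let $\mathbb T$ be the closure of $\{e^{\Lambda t}:t\in\R\}$. On the compact space $\mathbb T\times\G$ consider the flow
\[
\dot\Theta=\Lambda\Theta,\qquad\dot T=(\Theta\eta(0))_1T .
\]
We use the standard argument for compact group extensions. Any minimal set projects onto $\mathbb T$, and right translations by $\G$ commute with the flow. Hence the orbit closure $\Omega$ of $(I,I)$ is minimal.

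For $\bar v\in\g^p$ put $\Phi_{\bar v}(\Theta,T)=(\Theta\bar v)_1T\zeta(0)$. Along the orbit of $(I,I)$ this equals $(e^{\Lambda t}\bar v)_1Z(t)$. Let $\mathcal N$ be the subspace of those $\bar v$ for which it vanishes identically. The condition in item 1 says that $\mathcal N=\{0\}$.

If $\Phi_{\bar v}$ vanishes on an orbit segment of length $h$ in $\Omega$, then it vanishes on that whole orbit by analyticity, and on $\Omega$ by minimality. So $\bar v\in\mathcal N$. Fix a complement $\mathcal N'$ of $\mathcal N$. By compactness, the supremum of $|\Phi_{\bar v}|$ over any such segment is at least $|\bar v|/c$ for $\bar v\in\mathcal N'$. Now \eqref{frame} and \eqref{key} give, for $t\ge1$ and every model solution,
\begin{equation}\label{pe}
|z(t)|+|v'|\le c\,|\psi(t)|_{N(t)},
\end{equation}
where $v'$ is the component of $v(0)$ in $\mathcal N'$. Moreover, $|v(t)|$ is comparable to $|v(0)|$.

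If $\mathcal N=\{0\}$, then \eqref{pe} bounds $N^{-1}$. If $0\ne\bar v\in\mathcal N$, the model solution $\bar\psi$ starting at $(0,\bar v)$ has $z\equiv0$. By \eqref{gram}, $|\bar\psi|_N\to0$. This proves item 1.

For item 2, take $\mathcal N'$ orthogonal to $\mathcal N$ with respect to the second block of $N_0$. Fix $t\ge1$, and consider the model solution with $\psi(t)=N(t)^{-1}\Pi^\top q$, where $|q|=1$. Then $|\psi(t)|_{N(t)}^2=\langle q,z(t)\rangle$, so \eqref{pe} bounds $z(t)$ and $v'$. For each $\bar\psi$ as above, the polarized form of \eqref{gram} gives
\[
0=\bar\psi(t)^\top N(t)\psi(t)=e^{-2\tau(t)}\bar\psi(0)^\top N_0\psi(0).
\]
Hence $v(0)=v'$, and $\psi(t)$ is bounded uniformly in $t$ and $q$.
\end{proof}

For example, take $\SO(3)$ with one measured direction and constant angular velocity, so that $\pi(s)=s$. Then $N^{-1}$ is bounded unless the target direction is at rest.

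\subsection{An explicit aligning law for rigid bodies}
The proportional action in \cite{Source} is $k_p\nabla\ell$, where $\nabla\ell=-\sum_i\mathbb P(e_iy_i^\top)$. For rigid bodies it suffices to saturate it. The almost global result on $\SO(3)$ in \cite[Proposition~1]{Source} needs two independent vectors and an eigenvalue separation condition. We need neither.

\begin{prop}
Let $\G$ be $\SO(3)$, or $\SE(3)$ acting in homogeneous coordinates, and let $\mathring Y$ be arbitrary. Then $\alpha=k_p\nabla\ell/\sqrt{1+|\nabla\ell|^2}$ is $\lambda$-aligning for all large $k_p$.
\end{prop}

\begin{proof}
We have $|\nabla\ell|\le|e||Y|\le c(1+\ell)$. By Lemma~\ref{cost}, it suffices to show that $\ell$ is admissible.

Consider $\SO(3)$. If $Y^r$ has rank one, then $\M$ is a sphere and $\ell$ is a height function. If the rank is at least two, then $\M\cong\SO(3)$. Put $K=Y^r(Y^r)^\top$ and represent $R$ by a unit quaternion $(q_0,q)$. Then
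\[
\ell(RY^r)=2q^\top\big((\tr K)I-K\big)q,\qquad(\tr K)I-K\succ0 .
\]
This is a Rayleigh quotient on $\R P^3$ whose smallest eigenvalue is simple. It is therefore Morse--Bott, and its only local minimum is the nondegenerate one at $R=I$.

For $\SE(3)$, let $s^\top$ be the last row of $Y^r$ and $\bar Y$ its first three rows. If $s=0$, the previous case applies. Otherwise write $\bar Y=\bar Y_0+\bar ys^\top$ with $\bar Y_0s=0$. A rigid motion $(R,\mathsf p)$ gives
\[
\ell=\tfrac12|R\bar Y_0-\bar Y_0|^2+\tfrac12|s|^2|R\bar y+\mathsf p-\bar y|^2 .
\]
The coordinates $(R\bar Y_0,R\bar y+\mathsf p)$ identify $\M$ with $(\SO(3)\bar Y_0)\times\R^3$. So $\ell$ is a sum of admissible costs on the two factors, the first of which may be a point.
\end{proof}

\section{An Illustrative Example}\label{s5}
We consider two planar vehicles, the motivating example of \cite{Source}. Let $\G=\SE(2)$, $X_r=I$, $S=0$ and $C=I$. Measure the point $\mathring y_1=(0,0,1)^\top$ and the direction $\mathring y_2=(1,0,0)^\top$, so that Assumption~\ref{A1} holds. The target has zero heading and position $(t,0)^\top$. Thus $w=(0,1,0)^\top$, with the angular velocity listed first, and only Assumption~\ref{A2} fails.

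Since $V_d$ is constant, Theorem~\ref{main} gives almost global exponential regulation, with $U$, $F^{\pm1}$, $\hat x$ and $N^{\pm1}$ bounded. In contrast, the regulator of \cite[Theorem~1]{Source} reads
\begin{align*}
U&=\Ad_{X^{-1}}\mrp(\delta)-k_p\sum_i\mathbb P(e_iy_i^\top),\\
\dot\delta&=-k_I\operatorname{diag}(2,1,1)\vrp\sum_i\mathbb P(X^{-\top}e_iy_i^\top X^\top).
\end{align*}

\begin{prop}
For all $k_p,k_I>0$, this regulator has solutions that start arbitrarily close to $\{X=X_d,\ \delta=w\}$ and satisfy $\delta\not\to w$ and $\int^\infty|e|\,dt=\infty$.
\end{prop}

\begin{proof}
Let $\vartheta$ be the heading of the plant and $q\in\R^2$ its position minus that of the target. Write $\delta-w=(\omega,b)\in\R\times\R^2$, and let $J$ be the rotation by $90^\circ$. The closed loop is
\begin{align*}
\dot\vartheta&=\omega-\tfrac{k_p}2\sin\vartheta,&\dot q&=\omega J\big(q+(t,0)^\top\big)+b-k_pq,\\
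\dot\omega&=-k_I(tq_2+\sin\vartheta),&\dot b&=-k_Iq .
\end{align*}
The function $\frac12|q|^2+1-\cos\vartheta+\frac1{2k_I}(\omega^2+|b|^2)$ has derivative $-k_p|q|^2-\frac{k_p}2\sin^2\vartheta$.

Start at time $t_0\ge1$ with $b_2=\epsilon>0$ small and all other variables zero. Then all variables remain $O(\epsilon)$, uniformly in $t_0$, and $q\in L^2$. The equations imply
\begin{align}
\tfrac{k_p}2\sin\vartheta&=-\dot\vartheta+\frac{\dot q_2-b_2+k_pq_2-\omega q_1}{t},\label{ex1}\\
\frac d{dt}\Big(b_2-\frac\omega t\Big)&=\frac{k_I\sin\vartheta}{t}+\frac\omega{t^2}.\label{ex2}
\end{align}
Substitute \eqref{ex1} into \eqref{ex2}, and integrate the terms in $\dot\vartheta$ and $\dot q_2$ by parts. This gives $|b_2(t)-\epsilon|\le c\epsilon/t_0$, where $c$ depends only on the gains. For $t_0\ge2c$ we get $b_2\ge\epsilon/2$ at all times, so $\delta\not\to w$.

Since $|q|/t$ is integrable, integrating \eqref{ex1} gives
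\[
\frac{k_p}2\int_{t_0}^T\sin\vartheta\,dt=-\int_{t_0}^T\frac{b_2}t\,dt+O(1)\longrightarrow-\infty .
\]
The inequality $|e_2|\ge|\sin\vartheta|$ completes the proof.
\end{proof}

\section{Conclusion}\label{s6}
On every connected matrix Lie group, and for every set of measurements given by a linear action, the kinematic regulation problem of \cite{Source} has a smooth error feedback solution. It converges almost globally at a prescribed exponential rate, with no observability or compactness assumption.

The regulator is larger than that of \cite{Source}, and for a general orbit its aligning law comes from Morse theory rather than from a formula. We have proved boundedness of its signals only for neutral $\pi$ and compact $\HH^0$, and $N$ can degenerate when $\HH$ is not discrete. Measurement noise, unknown frequencies, nonlinear actions and second-order plants are not covered and are left for future work.

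\begin{thebibliography}{99}
\bibitem{Source} S. de Marco, L. Marconi, T. Hamel, R. Mahony. Output regulation for systems on matrix Lie-group. arXiv:1603.03372, 2016.
\bibitem{Journal} S. de Marco, L. Marconi, R. Mahony, T. Hamel. Output regulation for systems on matrix Lie-groups. \emph{Automatica} 87, 2018.
\bibitem{SE3} S. de Marco, L. Marconi, T. Hamel, R. Mahony. Output regulation on the special Euclidean group SE(3). \emph{IEEE Conf. Decision and Control}, 2016.
\bibitem{BB} S. P. Bhat, D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. \emph{Systems Control Lett.} 39, 2000.
\bibitem{Chang} D. E. Chang. Globally exponentially convergent continuous observers for velocity bias and state for invariant kinematic systems on matrix Lie groups. \emph{IEEE Trans. Automat. Control} 66, 2021.
\bibitem{FW} B. A. Francis, W. M. Wonham. The internal model principle of control theory. \emph{Automatica} 12, 1976.
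\bibitem{FY} J.-P. Fran\c coise, Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. \emph{J. Funct. Anal.} 146, 1997.
\bibitem{HL} H. Hammouri, J. de Le\'on Morales. Observer synthesis for state-affine systems. \emph{IEEE Conf. Decision and Control}, 1990.
\bibitem{IB} A. Isidori, C. I. Byrnes. Output regulation of nonlinear systems. \emph{IEEE Trans. Automat. Control} 35, 1990.
\bibitem{JG} P. Jouan, J.-P. Gauthier. Finite singularities of nonlinear systems. Output stabilization, observability and observers. \emph{J. Dynam. Control Systems} 2, 1996.
\bibitem{Kod} D. E. Koditschek. The application of total energy as a Lyapunov function for mechanical control systems. \emph{Contemp. Math.} 97, 1989.
\bibitem{LS} C. Liu, Y. Shen. Global observer design for a class of linear observed systems on groups. arXiv:2507.18493, 2025.
\bibitem{MHM} R. Mahony, T. Hamel, L. Marconi. Adding an integrator for output regulation of systems with matrix Lie-group states. \emph{American Control Conf.}, 2015.
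\bibitem{MPI} L. Marconi, L. Praly, A. Isidori. Output stabilization via nonlinear Luenberger observers. \emph{SIAM J. Control Optim.} 45, 2007.
\bibitem{MN} P. J. McCarthy, C. Nielsen. A local solution to the output regulation problem for sampled-data systems on commutative matrix Lie groups. \emph{American Control Conf.}, 2018.
\bibitem{Milnor} J. Milnor. \emph{Lectures on the h-Cobordism Theorem}. Princeton University Press, 1965.
\bibitem{NY} D. Novikov, S. Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. \emph{Ann. Inst. Fourier} 49, 1999.
\bibitem{SEA} G. S. Schmidt, C. Ebenbauer, F. Allg\"ower. Output regulation for control systems on SE(n): a separation principle based approach. \emph{IEEE Trans. Automat. Control} 59, 2014.
\bibitem{SC} S. Shanbhag, D. E. Chang. Globally exponentially convergent observer for systems evolving on matrix Lie groups. arXiv:2401.11189, 2024.
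\bibitem{WK} J. Welde, V. Kumar. Almost global asymptotic trajectory tracking for fully-actuated mechanical systems on homogeneous Riemannian manifolds. arXiv:2403.04900, 2024.
\bibitem{ZSL} Z. Zhang, A. Sarlette, Z. Ling. Integral control on Lie groups. \emph{Systems Control Lett.} 80, 2015.
\end{thebibliography}

\end{document}
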